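# The Price of Precision in Fitting Flats with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-flat in $\mathbb R^d$ has $D=(k+1)(d-k)$ degrees of freedom. Da Fonseca's $(1+\varepsilon)$-approximation for fitting it to $m$ out of $n$ points, when the inliers are outer-dense, pays a factor $1/\varepsilon$ for each of them. We show that this is necessary for all fixed $d\ge2$ and $0\le k<d$, assuming that satisfiability of unbounded-width CNF formulas with $N$ variables and at most $2^{N/\log^4N}$ clauses requires randomized time $2^{N-o(N)}$.

Let $m$ and $1/\varepsilon$ grow as fixed powers of $n$, with $1/\varepsilon\le m\le n/2$. Up to a factor $n^{o(1)}$, we prove lower bounds of $(n/m)^{k+1}/\varepsilon^{D}$ for outer-dense inliers and $n^{k+1}/(m\varepsilon^{D-k})$ for arbitrary inliers, whenever these are polynomially larger than $n$. The first bound matches da Fonseca's algorithm when $n\le1/\varepsilon^{d-k}$. Under the same assumption, the exponent in the known $O(n/\varepsilon^{d-1})$ bound for the smallest $m$-enclosing ball is optimal.

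## 1 Introduction

Robust shape fitting asks for a simple object that passes close to a prescribed number of data points. In *flat fitting*, we are given a set $P$ of $n$ points in $\mathbb R^d$ and an integer $m$. The *cost* of a $k$-flat is the least distance within which it has $m$ points of $P$, and the goal is to approximate the minimum cost, $\mathrm{opt}$, within a factor $1+\varepsilon$. The points within distance $\mathrm{opt}$ of an optimal flat are its *inliers*. Taking $k=0$, $1$ and $d-1$ gives the smallest ball, cylinder and slab that enclose $m$ points.

We fix $d\ge2$ and $0\le k<d$, and write $c=d-k$ and $D=(k+1)c$. Da Fonseca [10] solves the problem by projecting along candidate directions until only a ball problem remains. His algorithm is fastest for *outer-dense* inliers, which roughly means that no directional width is due to just a few of them. Theorem 3.2 of [10], with the faster base cases given there, yields the running time
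$$\tilde O\left(\Big(\frac nm\Big)^{k+1}\frac1{\varepsilon^{kc}}\Big(n+\frac{\min\{m,1/\varepsilon\}}{\varepsilon^{c-1}}\Big)\right),\tag{1}$$
where $\tilde O$ hides logarithmic factors. For arbitrary inliers his bound is $m^k$ times larger. In effect, the algorithm searches a grid of spacing $\varepsilon$ in all $D$ parameters of the flat. Many geometric approximation algorithms exploit curvature to manage with spacing $\sqrt\varepsilon$, so one might hope for a much smaller exponent.

**Our results.** We rule this out under the following assumption.

**Hypothesis H.** *For every $\delta>0$, no randomized algorithm decides in time $O(2^{(1-\delta)N})$ the satisfiability of CNF formulas with $N$ variables and at most $2^{N/\log^4N}$ clauses of arbitrary width.*

Let $m$ and $1/\varepsilon$ grow as fixed powers of $n$, with $1/\varepsilon\le m\le n/2$. Under H we prove the lower bounds
$$\frac{(n/m)^{k+1}}{\varepsilon^{D}}\ \text{ for outer-dense inliers},\qquad \frac{n^{k+1}}{m\,\varepsilon^{D-k}}\ \text{ for arbitrary inliers}.$$
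Each holds up to a factor $n^{o(1)}$, provided that it is polynomially larger than $n$.

The first bound matches (1) in all three parameters when $n\le1/\varepsilon^{c}$. It also determines the best linear-time bound for outer-dense inliers with $m=\lfloor n/2\rfloor$. There (1) is $\tilde O(n/\varepsilon^{D-1})$, and the exponent $D-1$ cannot be lowered. This exponent is $d-1$ for balls and $2d-3$ for cylinders. The second bound is tight for hyperplanes, but we do not know whether it is tight for $0<k<d-1$.

The difficulty is curvature. One can simulate halfspaces by balls if the center is confined to a region where spheres look flat. At precision $\varepsilon$, such a region has diameter about $\sqrt\varepsilon$ and contains only $\varepsilon^{-d/2}$ distinguishable centers. We use a region of diameter $\varepsilon^{1/t}$, for a large constant $t$. The relevant distance functions are not linear there. Up to negligible error, however, they lie in a vector space of constant dimension, and this turns out to be enough to apply the Chinese remainder theorem to them.

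**Related work.** For balls, linear-time approximation goes back to Har-Peled and Mazumdar [12], and the bound $O(n/\varepsilon^{d-1})$ comes from [8, 10]. For hyperplanes, Erickson, Har-Peled and Mount [7] achieve $\tilde O(n^d/(m\varepsilon))$.

The closest earlier lower bound is also from [7]. It assumes the hardness of affine degeneracy testing and, as noted in [10], gives $\Omega((n-m)^k+(n/m)^{k+1})$ for constant-factor flat fitting. It grows with neither $1/\varepsilon$ nor $d$. Exact versions of the ball problem have reductions from 3SUM [2] and from affine degeneracy [15]. Munteanu, Omlor and Phillips [14] prove conditional lower bounds for halfspace discrepancy, where the permitted error is in the count and not in the distance. We know of no earlier tight bound on the exponent of $1/\varepsilon$ for flat fitting with $d-k\ge2$.

The 3SUM hypothesis [1] and the fixed-width Strong Exponential Time Hypothesis (see [13]) were recently refuted, and we use neither. The hypothesis of Cygan et al. [5] for unrestricted CNF formulas remains open [13]. Hypothesis H is formally stronger than theirs because it caps the number of clauses. It follows from the version with polynomially many clauses, of which we know no refutation.

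Several of our tools are borrowed. Storing truth values in residues goes back to Stockmeyer and Meyer [18], and number-theoretic encodings give geometric lower bounds in growing dimension [4, 16]. Taylor expansion to a high fixed order on small patches is familiar from Bombieri and Pila [3]. Our placement of points in parallel columns follows GeomBase and its extensions [6, 9, 11].

Section 2 builds the reduction and treats arbitrary inliers. Section 3 makes the inliers outer-dense and derives the matching bounds. Section 4 lists the remaining gaps.

## 2 Lower Bound

The reduction has three steps.

1. Store a truth assignment in the parameters of a flat, so that each clause can be checked from measurements along a single ray.
2. Express a function of such a measurement as the number of points in a ball.
3. Assemble these points so that only the intended flats are competitive.

We work on a word RAM, and all coordinates are rationals of $O(\log n)$ bits. An algorithm only has to return a number in $[\mathrm{opt},(1+\varepsilon)\mathrm{opt}]$ with probability at least $2/3$. Logarithms are binary.

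A *regime* is a pair of integer-valued functions $m$ and $1/\varepsilon$ of $n$, computable in polylogarithmic time, such that
$$m\le n/2,\qquad m=n^{\mu+o(1)},\qquad 1/\varepsilon=n^{\beta+o(1)},\qquad 0<\beta\le\mu\le1 .$$
Fix a regime and an integer $t\ge4$. Hidden constants may depend on both and on $d$. For a formula with a large number $N$ of variables, we will choose $n=2^{\Theta(N)}$. Let $s$ be the largest power of two not exceeding $\varepsilon^{1/t}$, and set
$$w=\Big\lceil\frac N{\log^3N}\Big\rceil,\quad b=\lceil\log^2N\rceil,\quad K=2^{\lceil N/\sqrt{\log N}\rceil},\quad R=\Big\lfloor\frac1{2\varepsilon K^5}\Big\rfloor .$$
We use repeatedly that $K=n^{o(1)}$, that $s$ and $\varepsilon/s$ are both $n^{-\Omega(1)}$, and that $s^{t+1}\le\varepsilon s$.

We first shorten the clauses by Schuler's branching [17].

**Lemma 2.1.** *Satisfiability of a formula as in Hypothesis H reduces, in time $2^{o(N)}$, to deciding whether one of $2^{o(N)}$ such formulas of width at most $w$ is satisfiable.*

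*Proof.* Remove repeated literals and tautological clauses. While some clause has more than $w$ literals, branch in two ways: truncate it to its first $w$ literals, or set those literals to false. If there are $M$ clauses, a path of the branching tree has at most $M$ steps of the first kind and $N/w$ of the second. Hence there are at most $(M+N+1)^{N/w}=2^{O(N/\log N)}$ leaves. □

From now on the formula has width at most $w$.

**Probes.** Let $\Delta\subset\mathbb R^k$ be the simplex whose vertices are $\sigma_0=0$ and the standard unit vectors $\sigma_1,\dots,\sigma_k$. For $k=0$ it is a single point. Given $Y=(y_0,\dots,y_k)\in(\mathbb R^c)^{k+1}$, let $Y(x)$ be the affine function with $Y(\sigma_i)=y_i$. Define $Z(x)$ in the same way for $Z=(z_0,\dots,z_k)\in\mathbb Z^{k+1}$. We call $Y$ *small* if $\|y_i\|\le2cs$ for all $i$. In that case $\|Y(x)\|\le2cs$ throughout $\Delta$.

For a unit vector $u\in\mathbb R^c$ and $y$ near the origin, put
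$$f_u(y)=u\cdot y+\sqrt{1-\|y\|^2+(u\cdot y)^2}-1=u\cdot y+O(\|y\|^2).$$
The ray from the origin in direction $u$ leaves the unit ball centered at $y$ at the point $(1+f_u(y))u$.

A *probe* is a pair $\pi=(x,u)$ consisting of a rational *location* $x\in\Delta$ and a rational unit vector $u$. It measures $f_\pi(Y)=f_u(Y(x))$. Let $\hat f_\pi$ be the Taylor polynomial of $f_\pi$ of degree $t$ at $Y=0$. Its coefficients are polynomials in $(x,u)$ over $\mathbb Q$.

The *basic* probes $\pi_1,\dots,\pi_D$ are the pairs $(\sigma_i,e_j)$, where $e_1,\dots,e_c$ is the standard basis of $\mathbb R^c$. The linear parts of their measurements are the $D$ coordinates of $Y$. We can therefore extend them to a fixed list $\pi_1,\dots,\pi_T$ whose Taylor polynomials form a basis of the rational span of all the $\hat f_\pi$. Write
$$\hat f_\pi=\sum_{j=1}^T\lambda_j(\pi)\hat f_{\pi_j}.$$
Each $\lambda_j(\pi)$ is a fixed rational linear combination of the coefficients of $\hat f_\pi$. Thus $\lambda_j$ is a fixed polynomial in $(x,u)$ over $\mathbb Q$. It is bounded on probes, and $\lambda_j(\pi_i)=\delta_{ij}$. By Taylor's theorem, uniformly over probes and small $Y$,
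$$f_\pi(Y)=\sum_{j=1}^T\lambda_j(\pi)f_{\pi_j}(Y)+O(s^{t+1}).\tag{2}$$

The next lemma provides one probe that imitates different basic probes modulo different primes. Congruences modulo $q$ are between rationals whose denominators are prime to $q$.

**Lemma 2.2.** *Suppose we are given at most $w$ distinct primes in $(2^b,2^{b+1})$, and an index $i(q)\le D$ for each such prime $q$. In time polynomial in $N$ we can find a probe $\pi=(x,u)$ and a common denominator $Q\le K$ of $x$, $u$ and all $\lambda_j(\pi)$ such that, for each given $q$, we have $q\nmid Q$ and*
$$\pi\equiv\pi_{i(q)},\qquad\lambda_j(\pi)\equiv\delta_{i(q),j}\pmod q .$$

*Proof.* Let $B$ be the product of the primes, and write $\pi_{i(q)}=(x^q,u^q)$. By the Chinese remainder theorem, choose $X\in\{0,\dots,B-1\}^k$ and $V\in\{1,\dots,B\}^c$ with $X\equiv x^q$ and $V\equiv e_1+u^q$ modulo each $q$. Set
$$x=\frac X{kB+1},\qquad u=\frac{2V_1}{\|V\|^2}\,V-e_1 .$$
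Then $x\in\Delta$, $\|u\|=1$ and $x\equiv x^q$. Modulo $q$, the numbers $2V_1$ and $\|V\|^2$ are both $4$ if $u^q=e_1$, and both $2$ otherwise. Hence $u\equiv u^q$.

For a suitable constant $C_0$, the number $Q=C_0((kB+1)\|V\|^2)^{C_0}$ is a common denominator, and $Q=2^{O(bw)}\le K$. The given primes exceed $C_0$ and all denominators of coefficients of the polynomials $\lambda_j$. Therefore $q\nmid Q$ and $\lambda_j(\pi)\equiv\lambda_j(\pi_{i(q)})$. □

**Storing an assignment.** We use $D+k+1$ integer registers. The *fine* registers $a_1,\dots,a_D$ have capacity $\rho=\lfloor Rs/(2D)\rfloor$. The *coarse* registers $z_0,\dots,z_k$ have capacities $r_0,\dots,r_k\le n$, which will be chosen so that
$$\rho^D\,r_0\cdots r_k\ge2^{(1+1/t)N}.\tag{3}$$
Let $r=\max_i r_i$, and call $Z$ *admissible* if $0\le z_i<r_i$ for all $i$.

Split the variables into $\lceil N/b\rceil$ groups of at most $b$. Give each group its own prime in $(2^b,2^{b+1})$; a sieve finds these primes in time $2^{O(b)}$. Distribute the groups among the registers so that a register of capacity $\kappa$ gets at most $(\log\kappa)/(b+1)$ groups. This is possible by (3).

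Any integer values of the registers now determine an assignment: a group with prime $q$ takes its values from the low bits of its register's residue modulo $q$. By the Chinese remainder theorem, every assignment arises from nonnegative values below the capacities.

Each probe we use has a denominator $Q\le K$, which is given by Lemma 2.2 or, for $\pi_1,\dots,\pi_T$, is a constant. The *levels* of the probe are the multiples of $1/Q$ in $[0,r)$. They include $Z(x)$ for every admissible $Z$.

A *table* is a probe $\pi=(x,u)$ together with a function $g(z,\tau)\in[0,K^3]$ of a level $z$ and a real number $\tau$ that is $K^3$-Lipschitz in $\tau$. The *score* of $(Z,Y)$ on a list of tables is the sum of their values $g(Z(x),Rf_\pi(Y))$.

**Lemma 2.3.** *We can construct $K^{O(1)}$ lists of at most $K$ tables, each table evaluable in time polynomial in $N$, with the following properties.*

*(a) If the formula is satisfiable, then on some list some admissible $Z$ and some $Y$ with all $\|y_i\|\le s$ have score at most $1/4$.*

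*(b) Otherwise, on every list all admissible $Z$ and small $Y$ have score at least $3/4$.*

*Proof.* There is one list for each $\theta\in[0,1)^T$ whose entries are multiples of $K^{-4}$. For each $j\le T$, it contains a table with probe $\pi_j$ and function $K^3\operatorname{dist}(\tau-\theta_j,\mathbb Z)$.

It also contains a table for each clause. Consider a group that meets the clause, and let $q$ be its prime. If the group is stored in $a_j$, put $i(q)=j$. If it is stored in $z_i$, let $\pi_{i(q)}$ be a basic probe located at $\sigma_i$. Take $\pi$ and $Q$ from Lemma 2.2.

For a level $z$ and a multiple $a$ of $1/Q$, decode these groups from $a\bmod q$ or $z\bmod q$, according to whether their register is fine or coarse. Set
$$g\Big(z,\ a+\sum_j\lambda_j(\pi)\theta_j\Big)=\begin{cases}0&\text{if the decoded values satisfy the clause,}\\1&\text{otherwise,}\end{cases}$$
and interpolate linearly in the second argument. This function is $K$-Lipschitz.

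Now let $Z$ be admissible and $Y$ small. For each $j\le T$, let $a_j$ be an integer nearest to $Rf_{\pi_j}(Y)-\theta_j$, and let $\eta$ be the sum of the $T$ absolute rounding errors. The first $T$ tables contribute $K^3\eta$ to the score. For a clause probe, (2) and $Rs^{t+1}\le s$ give
$$Rf_\pi(Y)=a+\sum_j\lambda_j(\pi)\theta_j+O(\eta+s),\qquad\text{where } a=\sum_j\lambda_j(\pi)a_j .$$
By Lemma 2.2, $a$ is a multiple of $1/Q$ and $a\equiv a_{i(q)}\pmod q$. Also, $Z(x)\equiv z_i\pmod q$ when the group of $q$ is stored in $z_i$. So the values decoded from $a$ and $Z(x)$ agree with the assignment determined by $a_1,\dots,a_D$ and $Z$. If that assignment violates $\nu$ clauses, the score is
$$\nu+K^3\eta+O(K^2(\eta+s))=\nu+(1+o(1))K^3\eta+o(1).$$
This proves (b).

For (a), encode a satisfying assignment by an admissible $Z$ and integers $0\le a_1,\dots,a_D<\rho$. The fixed analytic map $Y\mapsto(f_{\pi_1}(Y),\dots,f_{\pi_D}(Y))$ fixes the origin, where its derivative is the identity. Since $a_j/R\le s/(2D)$, the inverse function theorem gives $Y$ with $\|Y\|\le s$ and $Rf_{\pi_j}(Y)=a_j$ for $j\le D$.

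For each $j\le T$, let $\theta_j$ be the fractional part of $Rf_{\pi_j}(Y)$ rounded down to a multiple of $K^{-4}$. Then $\nu=0$ and $\eta\le TK^{-4}$, so the score is $o(1)$. □

**From tables to points.** Points placed along one ray can only count an increasing function of $f_u(y)$. We make a table increasing by adding a steep linear term. The opposite ray cancels that term only to first order, and the next lemma cancels the higher orders.

**Lemma 2.4.** *There is a finite set $U$ of rational unit vectors, depending only on $c$ and $t$, with the following property. For every unit vector $u$ there are polynomials $\phi_v(\tau)=\tau+\sum_{j=2}^t\phi_{v,j}\tau^j$, for $v\in U$, such that*
$$f_u(y)+f_{-u}(y)+\sum_{v\in U}\phi_v(f_v(y))=O(\|y\|^{t+1})$$
*near the origin, uniformly in $u$. The coefficients $\phi_{v,j}$ are fixed polynomials in $u$ over $\mathbb Q$.*

*Proof.* The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$, and rational points are dense in the unit sphere. So we can choose $U=-U$ such that the powers $(v\cdot y)^j$, $v\in U$, span these polynomials for each $j\le t$.

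Start with $\phi_v(\tau)=\tau$. By symmetry, the sum has no terms of degree below $2$. Suppose it has none below $j$. Using a fixed rational linear map, write its part of degree $j$ as $-\sum_v\phi_{v,j}(v\cdot y)^j$, and add $\phi_{v,j}\tau^j$ to $\phi_v$. Since $f_v(y)^j=(v\cdot y)^j+O(\|y\|^{j+1})$, this removes that part and creates no lower terms. Continue through $j=t$.

By induction all coefficients are polynomials in $u$ over $\mathbb Q$. Uniformity follows from compactness of the sphere. □

**Lemma 2.5.** *There are integers $h\le J$, both $\Theta(s/\varepsilon)$, with the following property. For any table, with direction $u$ and function $g$, and any level $z$, we can construct a sequence of $J$ points in $\mathbb R^c$, of norm $1+O(s)$, such that every ball with center $\|y\|\le2cs$ and radius in $[1,1+4\varepsilon]$ contains*
$$h-K^2g(z,Rf_u(y))+O(1)$$
*of them. Each point takes time polynomial in $N$.*

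*Proof.* Use $|U|+2$ rays from the origin, possibly with repetitions, in the directions $u$, $-u$ and $v\in U$. Associate with them, respectively, the functions
$$G(\tau)=\frac\tau\varepsilon-K^2g(z,R\tau),\qquad G(\tau)=\frac\tau\varepsilon,\qquad G(\tau)=\frac{\phi_v(\tau)}\varepsilon .$$
Since $K^5R\le1/(2\varepsilon)$, the difference quotients of each $G$ on $[-20cs,20cs]$ lie between $1/(2\varepsilon)$ and $2/\varepsilon$. Also $|G(0)|\le K^5=o(s/\varepsilon)$.

Put $J_0=\lceil7cs/\varepsilon\rceil$. Each integer $i$ with $|i|\le J_0$ has a preimage under $G$ in this interval. By binary search, find a multiple $\tau_i$ of $\varepsilon$ within $\varepsilon$ of that preimage. Place a point on the ray at distance $1+\tau_i$ from the origin.

A ball as in the statement contains the origin. It covers a ray of direction $v$ up to distance $1+\tau^*$, where $\tau^*=f_v(y)+O(\varepsilon)$ and $|\tau^*|\le3cs$. As $|G(\tau^*\pm\varepsilon)|<J_0$, it contains $J_0+G(f_v(y))+O(1)$ of the points placed on that ray.

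Sum over the rays and apply Lemma 2.4, noting that $s^{t+1}/\varepsilon\le1$. The claim follows with $h=(|U|+2)J_0$ and $J=(|U|+2)(2J_0+1)$. □

**The point set.** Fix one list, with $\ell\le K$ tables, and set
$$J'=\ell J,\qquad m'=\ell h-K^2/2 .$$
Then $1\le m'\le J'=O(Ks/\varepsilon)=o(m)$, where the last step uses $\beta\le\mu$. Fix also a finite set $U_0$ of rational unit vectors, depending only on $c$, that contains all $\pm e_j$ and whose convex hull contains the ball of radius $0.9$ about the origin.

The points are organized in *slots*. Slot number $j$ has a location $x^j\in\Delta$, a set of levels, and an *offset* $p_{j,z}\in\mathbb R^c$ for each level $z$. There are three kinds.

- Each table gives $J$ *table slots*, with the location and levels of its probe. At level $z$, their offsets are the $J$ points of Lemma 2.5.
- For $0\le i\le k$ and $v\in U_0$, there are $A_{i,v}$ *anchor slots of type* $(i,v)$. They have location $\sigma_i$, levels $0,\dots,r_i-1$, and offset $(1-s)v$.
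- One *padding slot* has location $\sigma_0$, offset $0$, and levels $-1,-2,\dots$, as many as are needed to reach $n$ points.

Every level of every slot gives one point. We call a choice of the numbers $r_i$ and $A_{i,v}$ *valid* if the first two kinds give fewer than $n$ points and
$$A_{i,v}\ge2J',\qquad\sum_{i,v}A_{i,v}=m-m' .$$
Assume this holds. There are then at most $m+J'\le n$ slots.

Let $L=n^C$ for a large constant integer $C$. The set $P\subset\mathbb R^k\times\mathbb R^c$ consists of the points
$$P_{j,z}=\Big(L^4x^j+L^2(j,j^2,\dots,j^k)+L(z^2,\dots,z^{k+1}),\ \ (Lz+j/L)e_1+p_{j,z}\Big).$$
The term $j/L$ serves only to make the points distinct. We call the two factors *horizontal* and *vertical*. The notation $O^*$ hides powers of $n$ whose exponents depend on $d$ but not on $C$.

The *slope* of an affine map $\Phi:\mathbb R^k\to\mathbb R^c$ is the norm of its linear part. The vertical distance from a point to the graph of $\Phi$ is at least the Euclidean distance, and at most $1+\text{slope}$ times it. Let $F(Z,Y)$ be the graph of the affine map with $\Phi(L^4\sigma_i)=Lz_ie_1+y_i$.

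**Lemma 2.6.** *(a) Let $Z$ be admissible and let all $\|y_i\|\le5$. If $z=Z(x^j)$, then the distance from $P_{j,z}$ to $F(Z,Y)$ is within $\varepsilon$ of $\|Y(x^j)-p_{j,z}\|$. All other points, including all padding points, are at distance more than $2$.*

*(b) Suppose that a set $P'$ of at least $m$ points of $P$ lies within distance $2$ of a $k$-flat $F$. Then $F=F(Z,Y)$ for some $Z,Y$ as in (a), and $P'$ meets at least half of the anchor slots of each type.*

*Proof.* (a) The slope is $O^*(L^{-3})$, and the horizontal part of $P_{j,z}$ is $L^4x^j+O^*(L^2)$. The value of $\Phi$ there is thus $LZ(x^j)e_1+Y(x^j)+O^*(1/L)$. This gives the first claim. If $z\ne Z(x^j)$, then these numbers differ by at least $1/K$, and the vertical distance is at least $L/K-O(1)$.

(b) First, $P'$ has at most $k+1$ points in any slot. Otherwise, take the points of $F$ nearest to $k+2$ of them and keep only the first $k+1$ coordinates. Up to a common translation, we obtain the points $L(z^2,\dots,z^{k+1},z)+O(1)$ for $k+2$ distinct levels $z$. By Vandermonde's formula, the determinant of their differences is
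$$\pm L^{k+1}\prod_{z<z'}(z'-z)+O^*(L^k).$$
Levels are at least $1/K$ apart, so this is nonzero. That is impossible for points in a projection of a $k$-flat.

There are at most $K+k+1$ locations, and $m>k(k+1)(K+k+1)$. Hence $P'$ meets $k+1$ slots with a common location. Choose a point of $P'$ in each, and take the nearest points of $F$. Their horizontal differences form a matrix $L^2(W+O^*(1/L))$, where $W$ is an integer matrix with entries $O^*(1)$. Again by Vandermonde's formula, $W$ is nonsingular. Their vertical differences are $O^*(L)$. So $F$ is the graph of an affine map $\Phi$ of slope $O^*(1/L)$, a conclusion that is trivial for $k=0$.

In particular, $P'$ lies within vertical distance $3$ of $F$. Two points of one slot are $O^*(L)$ apart horizontally, so $\Phi$ changes by $O^*(1)$ between them. Vertically they are at least $L/K-O(1)$ apart. Thus $P'$ has at most one point in each slot. It therefore misses at most $J'$ slots, and meets at least half of the anchor slots of each type.

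Finally, choose an anchor point of $P'$ at each location $\sigma_i$, and let $z_i$ be its level. These points have horizontal parts $L^4\sigma_i+O^*(L^2)$, where $\Phi$ has values $O^*(L)$. So the slope is in fact $O^*(L^{-3})$, and $y_i=\Phi(L^4\sigma_i)-Lz_ie_1$ has norm at most $3+1+O^*(1/L)\le5$. □

**Lemma 2.7.** *Every list gives an instance with $\mathrm{opt}\le2$. If the formula is satisfiable, some list gives $\mathrm{opt}\le1+\varepsilon$. Otherwise, every list gives $\mathrm{opt}>1+3\varepsilon$.*

*Proof.* The flat $F(0,0)$ is within distance $1+O(s)$ of the point at level $0$ in every table slot and anchor slot. There are at least $m$ such slots, which proves the first claim.

For a satisfiable formula, take the list and the pair $(Z,Y)$ of Lemma 2.3(a). Every anchor offset at $\sigma_i$ is within distance $1$ of $y_i$. By Lemma 2.5, at least $\ell h-K^2/4-O(K)\ge m'$ table slots have their offset at level $Z(x^j)$ within distance $1$ of $Y(x^j)$. By Lemma 2.6(a), $F(Z,Y)$ has cost at most $1+\varepsilon$.

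Now let the formula be unsatisfiable, and suppose that a flat is within distance $1+3\varepsilon$ of $m$ points. By Lemma 2.6, the flat is some $F(Z,Y)$. Each of these points has level $Z(x^j)$ and an offset within $1+4\varepsilon$ of $Y(x^j)$, and all anchor types occur among them.

The anchors in the positive and negative coordinate directions force every coordinate of $y_i$ to have absolute value at most $s+4\varepsilon\le2s$. So $Y$ is small. By Lemmas 2.3(b) and 2.5, at most $\ell h-3K^2/4+O(K)<m'$ of the points come from table slots. At most $m-m'$ come from anchor slots, and none from the padding slot. This is a contradiction. □

**Choosing the parameters.** The next lemma converts a valid choice into a lower bound. We use it here and in Section 3.

**Lemma 2.8.** *Let $\gamma>1$ and $\gamma\ge\beta D$. Suppose that for every $t\ge4$ and all large $n$ we have an explicit valid choice with $r_0\cdots r_k\ge n^{\gamma-\beta D-o(1)}$. If, for some $\delta>0$, the resulting instances can be $(1+\varepsilon)$-approximated in time $O(n^{\gamma-\delta})$, then Hypothesis H fails.*

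*Proof.* We may assume $\gamma-\delta\ge1$. Choose $t>4\gamma/\delta$ and a rational $\zeta$ with $1+3/t\le\zeta\gamma\le1+4/t$. Put $n=2^{\lceil\zeta N\rceil}$. Since $\rho=n^{\beta(1-1/t)+o(1)}$,
$$\rho^Dr_0\cdots r_k\ge n^{\gamma(1-1/t)-o(1)}\ge2^{(1+1/t)N},$$
so (3) holds.

Lemmas 2.1 and 2.3 lead to $2^{o(N)}$ instances, each built in time $n^{1+o(1)}$. As $(1+\varepsilon)^2\le1+3\varepsilon$, the approximation distinguishes the two cases of Lemma 2.7. Taking the majority of $O(N)$ runs per instance makes all answers correct with high probability. The total time is $2^{\zeta(\gamma-\delta)N+o(N)}$, and
$$\zeta(\gamma-\delta)\le(1+4/t)(1-\delta/\gamma)<1 .\qquad□$$

For arbitrary inliers, we put nearly all anchors at one vertex. Take
$$r_0=\lfloor n/(2m)\rfloor,\qquad r_1=\dots=r_k=\lceil\varepsilon n\rceil .$$
Set $A_{i,v}=2J'$ for $i\ge1$, and divide the remaining $(1-o(1))m$ anchor slots as evenly as possible among the types $(0,v)$.

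The anchors at $\sigma_0$ give at most $n/2$ points. Since $r\le n^{1-\beta+o(1)}$, the other anchors and the tables give $O(J'Kr)\le sn^{1+o(1)}=o(n)$ points. The choice is therefore valid, and $r_0\cdots r_k=n^{1-\mu+k(1-\beta)+o(1)}$. Lemma 2.8 gives our first bound.

**Theorem 2.9.** *Assume Hypothesis H, and fix a regime with $\gamma=k+1-\mu+\beta(D-k)>1$. For every $\delta>0$, no randomized algorithm $(1+\varepsilon)$-approximates flat fitting in this regime in time $O(n^{\gamma-\delta})$. That is, the required time is*
$$\frac{n^{k+1-o(1)}}{m\,\varepsilon^{(k+1)(d-k)-k}} .$$

## 3 Outer-dense Inliers

We recall the definition from [10]. A halfspace is *deep* for a set $P'$ if removing its points from $P'$ leaves at most $3/4$ of the width of $P'$ in the direction normal to the halfspace. The set is *$\alpha$-outer-dense* if every deep halfspace contains at least $\alpha|P'|$ of its points, and *outer-dense* if this holds for a constant $\alpha>0$.

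To obtain such inliers, we spread the anchors over all vertices of $\Delta$. Take
$$r_0=\dots=r_k=\lfloor n/(2m)\rfloor,$$
and divide the $m-m'$ anchor slots as evenly as possible among all $(k+1)|U_0|$ types. The anchors give at most $n/2$ points, and the tables give $o(n)$ as before. So this choice is valid.

**Lemma 3.1.** *With this choice, the inliers of every optimal flat are $\alpha$-outer-dense for $\alpha=1/(8(k+1)|U_0|)$, whether or not the formula is satisfiable.*

*Proof.* Let $P'$ be any set of at least $m$ points within distance $\mathrm{opt}$ of an optimal flat. Since $\mathrm{opt}\le2$, Lemma 2.6 applies. The flat is some $F(Z,Y)$, and each point $P_{j,z}\in P'$ has $z=Z(x^j)$. Moreover, $|P'|\le2m$, and $P'$ contains at least $m/(4(k+1)|U_0|)\ge\alpha|P'|$ anchor points of each type.

Outer-density is preserved by invertible affine maps. Apply
$$(\xi,\xi')\mapsto\big(\xi/L^4,\ \xi'-LZ(\xi/L^4)e_1\big).$$
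This sends each $P_{j,z}\in P'$ to $(x^j,p_{j,z})+o(1)$. So the image of $P'$ lies within $o(1)$ of the fixed full-dimensional body $S=\Delta\times\{p:\|p\|\le1\}$. In every direction, its width is at most $1+o(1)$ times that of $S$.

Removing fewer than $\alpha|P'|$ points leaves an anchor of every type. The images of these anchors are within $o(1)$ of the points $(\sigma_i,v)$, whose convex hull is $\Delta\times\operatorname{conv}U_0$. In every direction, the remaining width is thus at least $0.9-o(1)$ times that of $S$. Hence no halfspace with fewer than $\alpha|P'|$ points is deep. □

Here $r_0\cdots r_k=n^{(k+1)(1-\mu)+o(1)}$, so Lemma 2.8 yields our main result.

**Theorem 3.2.** *Assume Hypothesis H, and fix a regime with $\gamma=(k+1)(1-\mu)+\beta D>1$. For every $\delta>0$, no randomized algorithm $(1+\varepsilon)$-approximates flat fitting in this regime in time $O(n^{\gamma-\delta})$, even if the inliers are promised to be $\alpha$-outer-dense for a constant $\alpha=\alpha(k,d)>0$. That is, the required time is*
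$$\frac{n^{k+1-o(1)}}{m^{k+1}\,\varepsilon^{(k+1)(d-k)}} .$$
*When $n\le1/\varepsilon^{d-k}$, this matches (1) up to a factor $n^{o(1)}$.*

The regime $m=\lfloor n/2\rfloor$, $\varepsilon=1/n$ has $\gamma=D\ge2$. It constrains every running time that is claimed for all $n$ and $\varepsilon$.

**Corollary 3.3.** *Assume Hypothesis H, and consider flat fitting with $m=\lfloor n/2\rfloor$ outer-dense inliers. A running time $O(n^{a}/\varepsilon^{a'})$ requires $a+a'\ge D$, and a running time $O(n+1/\varepsilon^{a'})$ requires $a'\ge D$. In particular, the exponent of $1/\varepsilon$ in the bound $\tilde O(n/\varepsilon^{D-1})$ of [10] is optimal, as is the exponent in the bound $O(n/\varepsilon^{d-1})$ for the smallest $m$-enclosing ball.*

For $k=0$, the gap in Lemma 2.7 also applies to the problem of [8], which asks for a ball of radius $1+\varepsilon$ containing at least as many points as any unit ball. After scaling by $1/(1+\varepsilon)$, counting the points in such a ball distinguishes the two cases. So under H the exponent $d-1$ is optimal for that problem too.

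## 4 Conclusions and Open Problems

Under Hypothesis H, each degree of freedom of a flat costs a full factor $1/\varepsilon$ in the presence of outliers, even when the inliers are outer-dense. For such inliers, the algorithm of [10] is optimal up to $n^{o(1)}$ in every regime with $n\le1/\varepsilon^{d-k}$ in which its running time is polynomially larger than $n$.

Three gaps remain. For arbitrary inliers in the same range, Theorem 2.9 is a factor $1/\varepsilon^k$ below the upper bound of [10]. The algorithm of [7] attains our bound for hyperplanes, and it is natural to ask whether it can be attained for $0<k<d-1$.

For $k\ge1$ and $n$ much larger than $1/\varepsilon^{d-k}$, Corollary 3.3 leaves room for an $\tilde O(n+1/\varepsilon^{D})$ algorithm when a constant fraction of the points are outer-dense inliers.

Finally, we cap the number of clauses because a probe pays one prime for each group of variables that it reads. Removing the cap would base our bounds on the unrestricted CNF hypothesis.
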